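# The Price of a Two-Direction Budget in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LITE method for derivative Gaussian processes (GPs) replaces each observed gradient by two directional derivatives. It is known to be exact on compound-symmetric conditioning sets, which hold at most $d$ inputs in $d$ dimensions. We ask what the two directions lose as the conditioning set grows. For $m=d^{\alpha}$ random inputs on a sphere, we find the limiting posterior variance for every noninteger $\alpha\neq4/3$. LITE recovers the full-gradient posterior at all of these sizes except in the window $d\ll m\ll d^{4/3}$. In that window it is lossless only for the squared exponential kernel. For every other kernel we give the loss in closed form, and this loss decreases when the function values become noisier. We also show that LITE's first direction suffices on its own only for the squared exponential kernel, and that one direction tangent to the sphere suffices for all kernels.

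## 1 Introduction

Conditioning a GP on $m$ gradients in $d$ dimensions adds $md$ observations. For a single prediction target, TERA (Seung and Katzfuss, 2026a) reduces them to $m^2$ directional derivatives without error. LITE (Seung and Katzfuss, 2026b) keeps only $2m$. One of its directions points from each input to the target, and the other is a weighted sum of the directions to the remaining inputs. The factorization cost falls from $\mathcal O(m^6)$ to $\mathcal O(m^3)$, so much larger conditioning sets become affordable.

The existing theory says little about those larger sets. Exactness has been proved under compound symmetry, which forces $m\le d$. For other sets, the error has been expressed through variance ratios that depend on the omitted derivatives, and their size is unknown. Since random inputs in high dimensions are nearly compound symmetric, one might expect the error always to be small. Since LITE discards all but a fraction $2/d$ of the gradient coordinates, one might instead expect it to fail once $m$ exceeds $d$. We show that neither expectation is correct.

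We make three contributions.

- We prove that LITE is asymptotically lossless for $m=d^\alpha$ with any noninteger $\alpha\notin(1,4/3]$, far beyond the range where compound symmetry is possible.
- For $1<\alpha<4/3$, we determine its limiting error exactly. The error is positive unless the kernel is squared exponential.
- We determine the error of the first direction alone, and identify a single direction that is lossless at every noninteger $\alpha$.

## 2 Related Work

The closest results are Proposition 1 and Theorem 1 of Seung and Katzfuss (2026b), described above. De Roos et al. (2021) use covariance structure for exact derivative inference, and Padidar et al. (2021) learn directions at inducing points. Arora and Geoga (2026) study GP prediction from linear combinations of the data. To our knowledge, no earlier work finds the limiting error of LITE for growing conditioning sets.

Our setting comes from high-dimensional kernel regression. Ghorbani et al. (2021) showed that between $d^\ell$ and $d^{\ell+1}$ function values determine the polynomial components up to degree $\ell$, while higher degrees act as noise. We use their harmonic decomposition of the kernel matrix. Misiakiewicz (2022) and Xiao et al. (2022) treat integer exponents. Fisher et al. (2025) analyze random feature models trained on a fixed number of random gradient projections, using the replica method. In approximation theory, derivatives directed toward the evaluation point are known to raise the reproduced polynomial degree by one (Han, 2003). The new difficulty here is that LITE's second direction depends on the target and, through the kriging weights, on all of the inputs.

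## 3 Preliminaries

### 3.1 Derivative Gaussian Processes

Let $f$ be a centered GP on $\mathbb R^d$ with covariance $\kappa(|x-x'|^2)$, where

$$\kappa(s)=\int e^{-\lambda s/2}\,\mu(d\lambda).$$

The measure $\mu$ on $(0,\infty)$ is finite and nonzero, has a finite first moment, and does not depend on $d$. This class includes the rational quadratic kernels and the Matérn kernels of smoothness above one. The squared exponential (SE) kernels are those for which $\mu$ is a point mass.

At each input $x_j$ we observe the value $y_j$ and the gradient $g_j$, with independent Gaussian noise of covariance $\sigma_y^2$ and $\sigma_g^2I_d$. Both noise levels are fixed and positive.

### 3.2 The Two-Direction Reduction

For a target $x_\star$, let $w=\operatorname{Cov}(y)^{-1}\operatorname{Cov}(y,f(x_\star))$ and $\eta(x,x')=-2\kappa'(|x-x'|^2)$. LITE conditions on $y$ and on the derivatives $u_j^\top g_j$ and $v_j^\top g_j$, where

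$$u_j=\eta(x_j,x_\star)(x_\star-x_j),\qquad v_j=\sum_{i}w_i\,\eta(x_j,x_i)(x_i-x_j).$$

These satisfy $u_j-v_j=\operatorname{Cov}(g_j,f(x_\star)\mid y)$.

Let $V^R$, $V^F$ and $V^0$ be the posterior variances of $f(x_\star)$ under LITE, with full gradients, and with function values only. For a noisy observation at the target, the expected KL divergence from the full-gradient posterior to LITE's is (Seung and Katzfuss, 2026b)

$$\mathrm{KL}=\frac12\log\frac{V^R+\sigma_y^2}{V^F+\sigma_y^2}.\tag{1}$$

### 3.3 Growing Conditioning Sets

Let $x_1,\dots,x_m$ be independent and uniform on the unit sphere, and let $x_\star$ lie on the same sphere. Other radii and lengthscales are absorbed in $\mu$. Throughout,

$$m=d^{\alpha+o(1)},\qquad \alpha>0\text{ is not an integer},\qquad \ell=\lfloor\alpha\rfloor .$$

Limits are taken as $d\to\infty$, in probability over the inputs.

On the sphere the kernel equals $h(x^\top x')$, where $h(t)=\kappa(2-2t)=\sum_kh_kt^k$ and $h_k=\int e^{-\lambda}\lambda^k\,\mu(d\lambda)/k!>0$. Define

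$$T_k=\sum_{i>k}h_i,\qquad s_k=(k+1)(k+2)h_{k+2}-\frac{(k+1)^2h_{k+1}^2}{h_k}.$$

By the Cauchy–Schwarz inequality, $s_k\ge0$, with equality if and only if the kernel is SE. The quantity $s_k$ is the limiting variance of the degree-$k$ part of the radial derivative of $f$, given $f$ on the sphere. We use the conventions $1/0=\infty$ and $1/\infty=0$.

## 4 Main Results

### 4.1 One Direction per Gradient

Let $V^u$ be the posterior variance given $y$ and the derivatives along $u_j$ alone. Let $V^{\tan}$ be the variance when $u_j$ is replaced by the tangent direction $x_\star-(x_\star^\top x_j)x_j$.

**Proposition 1 (One direction).** *The reference variances satisfy $V^0\to T_\ell$ and $V^F\to T_{\ell+1}$. Moreover,*

$$V^{\tan}\to T_{\ell+1},\qquad V^u\to T_{\ell+1}+\left(\frac1{h_{\ell+1}}+\frac{(\ell+1)^2}{s_\ell}\right)^{-1}.$$

*Any $o(d^{\ell+1}/m)$ directions per gradient that are chosen independently of the target leave a variance of at least $T_\ell-o(1)$, on average over uniform targets.*

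The limits of $V^0$ and $V^F$ serve only as reference values and are not our contribution. The proposition shows that one target-dependent direction can do the work of a whole gradient, while a fixed number of target-independent directions gains nothing. However, $u_j$ also picks up the radial derivative. For every kernel other than SE, this confounds the signal and makes a second direction necessary. The proof is in Appendix B.

### 4.2 Exactness and Approximation Error with Two Directions

For $\alpha>1$, LITE's two directions become parallel: the average of $|u_j-v_j|^2$ tends to zero, while $|u_j|\to\sqrt2h_1$ (Lemma 3). Any benefit of the second direction must therefore come from a vanishing difference. The next result shows when that difference is enough.

**Theorem 1 (Limiting variance of LITE).** *If $\alpha\notin(1,4/3]$, or if the kernel is SE, then $V^R\to T_{\ell+1}$. If $1<\alpha<4/3$, then*

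$$V^R\to T_2+\Delta,\qquad \Delta=\left(\frac1{h_2}+\frac4{s_1}+\frac{\sigma_y^2+T_1}{h_2^2}\right)^{-1}.$$

Combining this with (1) and Proposition 1 gives the error.

**Corollary 1 (Limiting KL divergence).** *For noninteger $\alpha\ne4/3$,*

$$\mathrm{KL}\to\begin{cases}\frac12\log\left(1+\dfrac{\Delta}{T_2+\sigma_y^2}\right),&1<\alpha<4/3,\\[1ex]0,&\text{otherwise.}\end{cases}$$

*The first limit is positive if and only if the kernel is not SE.*

The proof of Theorem 1 is in Appendix C.

**Approximate symmetry is not sufficient.** For every $\alpha$, the Gram matrix of the vectors $x_j-x_\star$ is entrywise within $O(d^{-1/2}\log d)$ of $I+\mathbf 1\mathbf 1^\top$. Its relative Frobenius distance from compound symmetry therefore vanishes, even in the window where the KL divergence does not.

**Noisier function values can help.** In the window, $\Delta$ is strictly decreasing in $\sigma_y^2$ for every kernel other than SE. This is possible because $v_j$ depends on $\sigma_y^2$, so the noise level changes which derivatives are kept.

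**Origin of the exponent $4/3$.** The following informal account guides the proof. Let $\ell=1$, $\epsilon=d/m$ and $t_j=x_\star^\top x_j$. To leading order, LITE's second direction is equivalent to $\bar x+Ct_jx_\star/\epsilon$. Here $C$ is a constant, and $\bar x$ is $x_\star$ tilted by a sampling error of size $\sqrt\epsilon$.

Regress the corresponding derivatives on $t_j$. The slope measures the quadratic part of $f$ plus a multiple $1/\epsilon$ of its linear part along $x_\star$. The intercept measures the linear part along $\bar x$, and the function values correct for the tilt to accuracy $\epsilon$. An error of order one therefore remains, however small $\epsilon$ is.

The coefficient of $t_j^2$ is free of this confounding. It has size $m/d$ and standard error $d/\sqrt m$, so it becomes usable when $m\gg d^{4/3}$.

## 5 Numerical Illustration

The table evaluates the limiting variances for the Matérn-$5/2$ kernel with unit variance, unit lengthscale and $\sigma_y^2=0.01$. These are values of the formulas above, not simulation results.

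| Conditioning data | $0<\alpha<1$ | $1<\alpha<4/3$ | $4/3<\alpha<2$ |
|---|---|---|---|
| Function values only | 0.683 | 0.389 | 0.389 |
| Direction $u_j$ | 0.453 | 0.241 | 0.241 |
| LITE | 0.389 | **0.233** | 0.213 |
| Tangent direction or full gradients | 0.389 | 0.213 | 0.213 |

Outside the window, the second direction closes the whole gap left by the first. Inside it, the second direction closes about a quarter. Raising $\sigma_y^2$ to $4$ lowers the bold entry to $0.218$.

## 6 Conclusions

Two directions per gradient remain asymptotically lossless for polynomially large conditioning sets, apart from one window in which we determined the loss exactly. Replacing $v_j$ by the tangent direction removes that loss at no extra cost, provided the center of the sphere is known. Our analysis assumes independent uniform inputs. It does not cover nearest-neighbor selection, integer exponents, or the endpoint $\alpha=4/3$ for kernels other than SE.

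# Appendix

## A Notation and Auxiliary Results

Write $e=x_\star$, $t=e^\top x$, $Z=\sqrt d\,t$, $P_j=I-x_jx_j^\top$, and

$$\epsilon=d^\ell/m,\qquad\delta=m/d^{\ell+1},\qquad\rho=\sqrt\epsilon+\sqrt\delta,\qquad\gamma=\sqrt d\,\epsilon .$$

We write $U\lesssim W$ if $\mathbb P(U>d^cW)\to0$ for every $c>0$, and $U\ll W$ if $U\lesssim d^{-c}W$ for some $c>0$. A random term $O(W)$ has Euclidean norm $\lesssim W$. Thus $\epsilon,\delta\ll1$, and $\epsilon\delta=1/d$. Except with superpolynomially small probability, all inner products between distinct points of $\{e,x_1,\dots,x_m\}$ are at most $d^{-1/2}\log d$ in absolute value.

From now on, $\nabla$ is the gradient tangent to the sphere and $p^\circ$ is the radial derivative, so the ambient gradient is $\nabla p+p^\circ x$. The vectors $p(X)\in\mathbb R^m$ and $\nabla p(X)\in\mathbb R^{md}$ stack the values at the inputs, and $q(X,X)$ is the matrix with entries $q(x_i^\top x_j)$. The norm $\|\cdot\|_2$ refers to the uniform probability measure.

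**Spherical harmonics.** Let $\mathcal H_k$ be the harmonics of degree $k$, of dimension $N_k\sim d^k/k!$, with reproducing kernel $N_kQ_k(x^\top x')$. Let $\mathcal P_\ell=\bigoplus_{k\le\ell}\mathcal H_k$. We use these standard facts (Dai and Xu, 2013), for fixed degrees.

- **(H1)** The coefficients of $d^{k/2}Q_k(Z/\sqrt d)$ are within $O(1/d)$ of those of the monic Hermite polynomial $H_k(Z)$. Also $Q_k(1)=1$ and $(1-t^2)Q_k'=k(Q_{k-1}-tQ_k)$.
- **(H2)** For $p\in\mathcal H_k$, we have $\mathbb E[\nabla p^\top\nabla q]=k(k+d-2)\mathbb E[pq]$ and $\sup|\nabla p|^2\le CN_k\|p\|_2^2$.
- **(H3)** For $p\in\mathcal H_k$ extended homogeneously, $tp-\partial_ep/(2k+d-2)\in\mathcal H_{k+1}$.
- **(H4)** On polynomials of bounded degree, any two $L^s$ norms with $1\le s<\infty$ are equivalent, uniformly in $d$ (Beckner, 1992).

**Matrix inequalities.** For i.i.d. symmetric matrices of polynomial size with $\|Y_j\|\le a$ and $\|\mathbb EY_j^2\|\le v$, Bernstein's inequality gives $\|\sum_{j\le m}(Y_j-\mathbb EY_j)\|\lesssim\sqrt{mv}+a$ (Tropp, 2012).

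For independent isotropic vectors $A_1,\dots,A_m\in\mathbb R^n$ with $|A_j|^2=n\ge m$, let $G_{ij}=A_i^\top A_j/n$. Then (Vershynin, 2012, Theorem 5.62)

$$\mathbb E\|G-I\|\le C\Big(\log m\cdot\mathbb E\max_j\sum_{i\ne j}G_{ij}^2\Big)^{1/2}.\tag{2}$$

**Lemma 1 (Expansions).** *Let $q$ be bounded on $[-1,1]$ and smooth near $0$. Put $\hat q_k=N_k\mathbb E[qQ_k]$ and $q_{>K}=q-\sum_{k\le K}\hat q_kQ_k$. Then $\hat q_k\to q^{(k)}(0)/k!$ and $\|q_{>K}\|_2\lesssim d^{-(K+1)/2}$. For $|Z|\le\log d$ and $i\le2$, we have $|q_{>K}^{(i)}(t)|\lesssim d^{-(K+1-i)/2}$.*

*Proof.* Let $\bar q$ be the remainder of the Taylor polynomial of degree $K$. Then $q_{>K}=\bar q_{>K}$ and $\|\bar q\|_2\le Cd^{-(K+1)/2}$. The coefficient of $Q_k$ in $\bar q$ is at most $\sqrt{N_k}\|\bar q\|_2$, and $|Q_k^{(i)}(t)|\lesssim d^{-(k-i)/2}$ by (H1). This gives the bounds. For the limit, take $K=k$ and note that the leading coefficient of $Q_k$ tends to one. ∎

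On the sphere, $f=\sum_kf_k$ with independent $f_k\in\mathcal H_k$ of covariance $\hat h_kQ_k$. Differentiating the kernel shows that $f^\circ$ has cross-covariance $\tilde h=(t-1)h'$ with $f$, and covariance $th'+(1-t)^2h''$. Both functions are bounded. Regression within each degree gives

$$f_k^\circ=\vartheta_kf_k+n_k .$$

Here $\vartheta_k$ is bounded in $d$, and the fields $n_k\in\mathcal H_k$ are independent of each other and of $f$ on the sphere. The covariance of $n_k$ is $\hat s_kQ_k$, and Lemma 1 gives $\hat s_k\to s_k$.

Let $\psi$ be an orthonormal basis of $\mathcal P_\ell$ consisting of harmonics. Its length is $N\asymp d^\ell$, and $|\psi(x)|^2=N$. Let $\Psi$ have rows $\psi(x_j)^\top$, and put $\hat\tau=\sigma_y^2+h_{>\ell}(1)\to\tau=\sigma_y^2+T_\ell$. For a deterministic polynomial $\omega(Z)$ of bounded degree with bounded coefficients, define

$$B_\omega(p,q)=\sum_j\omega(Z_j)\nabla p(x_j)^\top\nabla q(x_j),\qquad\bar B_\omega=\mathbb EB_\omega,\qquad\|p\|_*=\sqrt{md}\,\|p\|_2 .$$

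**Lemma 2 (Concentration).**

*(a) $\Psi^\top\Psi=m(I+\Xi)$ with $\|\Xi\|\lesssim\sqrt\epsilon$.*

*(b) For $q$ as in Lemma 1, $\|q_{>\ell}(X,X)-q_{>\ell}(1)I\|\lesssim\sqrt\delta$.*

*(c) $\|\operatorname{Cov}(\nabla f_{>\ell+1}(X))\|\lesssim1$.*

*(d) Uniformly over $p,q\in\mathcal P_{\ell+1}$, we have $|\nabla p(X)|\lesssim\|p\|_*$, $|\bar B_\omega(p,q)|\lesssim\|p\|_*\|q\|_*$, and*

$$|B_\omega(p,q)-\bar B_\omega(p,q)|\lesssim\sqrt\epsilon\,\|p\|_*\|q\|_* .$$

*If $\ell\ge1$, the factor $\sqrt\epsilon$ improves to $\sqrt{\epsilon/d}$ on $\mathcal P_\ell+\mathbb RQ_{\ell+1}(t)$.*

*(e) If $\omega=d^{k/2}Q_k(t)$ and $\deg p+\deg q\le k+1$, then $|\bar B_\omega(p,q)|\lesssim d^{-1}\|p\|_*\|q\|_*$.*

*Proof.* (a) Apply Bernstein's inequality with $a=v=N$.

(b) For each fixed $k>\ell$, (2) gives $\|Q_k(X,X)-I\|\lesssim\sqrt{m/d^k}$. For a large fixed $K$, the off-diagonal part of $q_{>K}(X,X)$ is negligible by the entrywise bound in Lemma 1.

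(c) For fixed $k\ge\ell+2$, Bernstein's inequality and (H2) bound the contribution of $f_k$ by $O(1+m/d^{k-1})$. For $f_{>K}$ with $K$ large, the diagonal blocks have norm at most $h'(1)$, and the other blocks are negligible by Lemma 1.

(d) Let $J(x)$ hold the gradients of an orthonormal basis of the space considered. Apply Bernstein's inequality to $\omega J^\top J\,\mathbb 1\{|Z|\le\log d\}$; the truncation changes the mean negligibly. By (H2), this matrix has norm $\lesssim a=d^{\ell+1}$, mean $\lesssim d$ and second moment $\lesssim ad$. The deviation is thus $\lesssim md\sqrt{a/(md)}$. On the smaller space we can take $a=d^\ell$, because $Q_{\ell+1}/\|Q_{\ell+1}\|_2$ has gradient $\lesssim\sqrt d$ when $|Z|\le\log d$.

(e) For harmonics of degrees $i$ and $i'$, the product $\nabla p^\top\nabla q$ equals $-ii'pq$ plus a polynomial of degree at most $i+i'-2<k$. That polynomial is orthogonal to $\omega$, and (H4) bounds the rest. ∎

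**LITE's plane.** Let $r(x)=\operatorname{Cov}(f(x),f(e)\mid y)$, whose ambient gradient at $x_j$ is $u_j-v_j$. Adding a multiple of $e-x_j$ shows that $\operatorname{span}\{u_j,v_j\}$ contains the tangent vector

$$\zeta_j=\nabla r(x_j)+\frac{r^\circ(x_j)}{1-t_j}P_je.\tag{3}$$

On the sphere, write $r_{\le\ell}=\theta^\top\psi$ and

$$r_{\ell+1}=\hat h_{\ell+1}Q_{\ell+1}(t)+r',\qquad r'(x)=-\hat h_{\ell+1}\sum_iw_iQ_{\ell+1}(x^\top x_i).$$

**Lemma 3 (The second direction).** *We have $|w|\lesssim\rho$, $|r^\circ(X)|\lesssim\rho$, $\|r_{\le\ell}\|_*\lesssim\sqrt d\rho$, $\|r'\|_*\lesssim\rho/\sqrt\epsilon$, and*

$$\zeta=\nabla r_{\le\ell+1}(X)+\xi,\qquad|\xi|\lesssim\rho .$$

*If $\delta\ll\epsilon$, then*

$$\theta=\frac{\hat\tau}m\Big(\psi(e)-\Xi\psi(e)+O\big(\sqrt N(\epsilon+\sqrt\delta)\big)\Big).\tag{4}$$

*Proof.* Let $D$ be diagonal with entries $\hat h_k/N_k$. Put $M=h_{>\ell}(X,X)-h_{>\ell}(1)I$ and $k_>=(h_{>\ell}(t_j))_j$, so that $\|M\|,|k_>|\lesssim\sqrt\delta$. The definitions of $\theta$ and $w$ read

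$$\theta=D(\psi(e)-\Psi^\top w),\qquad(\hat\tau I+M)w=\Psi\theta+k_> .\tag{5}$$

With $\Sigma=\hat\tau I+M$, eliminating $w$ gives

$$(\Psi^\top\Sigma^{-1}\Psi+D^{-1})\theta=\psi(e)-\Psi^\top\Sigma^{-1}k_> .$$

Hence $|\theta|\lesssim\rho/\sqrt m$, and then $|w|\lesssim\rho$. Next, $\|r'\|_2^2=\hat h_{\ell+1}^2w^\top Q_{\ell+1}(X,X)w/N_{\ell+1}\lesssim\rho^2/d^{\ell+1}$. Lemmas 1 and 2(b,c) give $|\nabla r_{>\ell+1}(X)|\lesssim\sqrt\delta+|w|$. Finally,

$$r^\circ(X)=\sum_{k\le\ell}\vartheta_kr_k(X)-\tilde h_{>\ell}(1)w+O(\sqrt\delta),\tag{6}$$

which is $O(\rho)$. This proves the first claims.

Multiplying the second equation of (5) by $\Psi^\top$ gives

$$(\Psi^\top\Psi+\hat\tau D^{-1})\theta=\hat\tau\psi(e)-\Psi^\top k_>+\Psi^\top Mw .$$

The vector $\Psi^\top k_>$ is a sum of independent centered terms with second moment $mN\|h_{>\ell}\|_2^2\lesssim N\delta$. If $\delta\ll\epsilon$, then also $|\Psi^\top Mw|\lesssim\sqrt{m\delta\epsilon}\lesssim\sqrt{N\delta}$. The matrix on the left equals $m(I+\Xi)$ up to an error of norm $\lesssim m\epsilon$. Inverting it gives (4). ∎

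**Lemma 4 (Lower bounds).** *Let $V$ be the posterior variance given $y$ and $\Pi_jg_j$, for orthogonal projections $\Pi_j$. For any $U$ in the closed linear span of $f$, put $p(x)=\operatorname{Cov}(f(x),U)$. Then*

$$V\ge2p(e)-\operatorname{Var}U-\frac{|p(X)|^2}{\sigma_y^2}-\frac1{\sigma_g^2}\sum_j\big|\Pi_j\big(\nabla p(x_j)+p^\circ(x_j)x_j\big)\big|^2.$$

*Proof.* A predictor $a^\top y+\sum_jc_j^\top g_j$ with $c_j=\Pi_jc_j$ has mean squared error $\operatorname{Var}\Lambda+\sigma_y^2|a|^2+\sigma_g^2|c|^2$, where $\Lambda$ is its noise-free error. Use $\operatorname{Var}\Lambda\ge2\operatorname{Cov}(\Lambda,U)-\operatorname{Var}U$ and minimize over $a$ and $c$. ∎

## B Proof of Proposition 1

Call a variable *recovered* if it differs from a linear statistic of the retained data by a term whose mean square, given the inputs, tends to zero in probability.

**Step 1: upper bounds.** Let $W(t)$ satisfy $\|W\|_2^2\le CN$, and let $|a(x)|\le2$. Consider the averages of $W(t_j)y_j$ and of $W(t_j)a(x_j)^\top g_j$. Each differs from its mean given $f$ by a term of mean square $O(N/m)$, because $\operatorname{Cov}(g_j)=(h'(1)+\sigma_g^2)I$. By Markov's inequality, these means are recovered. Taking $W=N_kQ_k$ recovers $f_k(e)$ for each $k\le\ell$.

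Now take $W=\sum_{k\le\ell}N_kQ_k$. Integration against $W$ projects onto $\mathcal P_\ell$ and evaluates at $e$. The derivative along $e-tx$ is $e^\top\nabla f$, and the derivative along $e-x$ is $e^\top\nabla f-(1-t)f^\circ$.

By (H3), the functions $e^\top\nabla f_k=\partial_ef_k-ktf_k$ and $(1-t)f_k^\circ$ contain only degrees $k-1$, $k$ and $k+1$. Both vanish at $e$, so only $k=\ell$ and $k=\ell+1$ contribute. At $e$, the degree-$(k-1)$ part of $e^\top\nabla f_k$ is $k(1+O(1/d))f_k(e)$, and that of $tf_k^\circ$ is $O(1/d)f_k^\circ(e)$.

The tangent direction therefore recovers $\ell f_\ell(e)+(\ell+1)f_{\ell+1}(e)$, and hence $f_{\ell+1}(e)$. The direction $u_j$ recovers the same sum minus $f_\ell^\circ(e)$, and hence

$$(\ell+1)f_{\ell+1}(e)-n_\ell(e).\tag{7}$$

Gaussian conditioning gives all four upper bounds.

**Step 2: lower bounds.** Apply Lemma 4 with $U=f_{>\ell}(e)$ for $V^0$, and with $U_0=f_{>\ell+1}(e)$ for $V^F$. By Lemma 1, the observation terms are $\lesssim\delta$. This also bounds $V^{\tan}$ from below, and $V^u$ when $s_\ell=0$.

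If $s_\ell>0$, use $U_0+\beta U_1$, where

$$U_1=f_{\ell+1}(e)/\hat h_{\ell+1}+(\ell+1)n_\ell(e)/\hat s_\ell .$$

The function associated with $U_1$ has values $Q_{\ell+1}$ and radial derivative $\vartheta_{\ell+1}Q_{\ell+1}+(\ell+1)Q_\ell$. By (H1), its derivative along $e-x$ is

$$(\ell+1)t(Q_\ell-Q_{\ell+1})-(1-t)\vartheta_{\ell+1}Q_{\ell+1},$$

which is $O(d^{-(\ell+1)/2})$ at the inputs. Hence

$$V^u\ge T_{\ell+1}+2\beta-\beta^2\big(1/h_{\ell+1}+(\ell+1)^2/s_\ell\big)-o(1),$$

and we maximize over $\beta$.

**Step 3: target-independent directions.** With $n$ fixed scalar observations, the posterior mean lies in a fixed subspace of $L^2$ of dimension at most $n$. The average variance is thus at least $h_{>\ell}(1)-n\max_{k>\ell}\hat h_k/N_k$. This is $T_\ell-o(1)$ when $n=o(d^{\ell+1})$. ∎

## C Proof of Theorem 1

Since $V^F\le V^R\le V^u$, Proposition 1 settles the SE case. It also gives the required lower bound outside the window. Steps 1–5 prove the upper bounds, and Steps 6–8 prove the lower bound inside the window.

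**Step 1: reduction to two conditions.** Suppose that each $c_j$ is a multiple of $\zeta_j$, that $|c|\ll1$, and that

$$\sup\big\{|c^\top\nabla q(X)-q(e)|:\ q\in\mathcal H_{\ell+1},\ \|q\|_2^2\le1/N_{\ell+1}\big\}\to0,\tag{C1}$$

$$\sup\big\{|c^\top\nabla p(X)|:\ p\in\mathcal P_\ell,\ \|p\|_2^2\le1/m\big\}\to\nu .\tag{C2}$$

By Lemma 2(a), there is a vector $a$ with $|a|\to\nu$ such that $a^\top p(X)=-c^\top\nabla p(X)$ for all $p\in\mathcal P_\ell$. By (C1) and Lemma 2(c), the statistic $c^\top g+a^\top y$ recovers

$$f_{\ell+1}(e)+a^\top\big(y-f_{\le\ell}(X)\big).$$

The second term has limiting variance $\tau\nu^2$ and is independent of $n_\ell$. Its covariances with $f_{\ell+1}(e)$ and $f_{>\ell+1}(e)$ are $O(\sqrt\delta)$. Combining this with (7) gives

$$V^R\le T_{\ell+1}+\left(\frac1{h_{\ell+1}}+\frac{(\ell+1)^2}{s_\ell}+\frac1{\tau\nu^2}\right)^{-1}+o(1).\tag{8}$$

It remains to achieve $\nu=h_2/\tau$ in the window and $\nu=0$ elsewhere.

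The test functions satisfy $\|q\|_*\lesssim\epsilon^{-1/2}$ and $\|p\|_*\le\sqrt d$. If $F$ depends only on $t$, then invariance under rotations fixing $e$ gives

$$\bar B_\omega(F,q)=\bar B_\omega(F,Q_{\ell+1})\,q(e),\qquad q\in\mathcal H_{\ell+1}.\tag{9}$$

**Step 2: the case $\ell=0$ or $\alpha>\ell+1/3$.** Let $F=\hat h_{\ell+1}Q_{\ell+1}$, $\omega=d^\ell Q_{2\ell}$ and $c_j=C_d\,\epsilon\,\omega(Z_j)\zeta_j$. Choose $C_d$ so that $C_d\epsilon\bar B_\omega(F,Q_{\ell+1})=1$. By (H1),

$$1/C_d\to h_{\ell+1}(\ell+1)^2\,\mathbb E[H_{2\ell}H_\ell^2]=h_{\ell+1}(\ell+1)^2(2\ell)!,$$

where expectations of Hermite polynomials are Gaussian.

Put $\eta=\epsilon\sqrt d\rho=\sqrt{d\epsilon^3}+\sqrt\epsilon$. Lemma 2(e) applies to every pairing of $\mathcal P_\ell$ with $\mathcal P_{\ell+1}$. Together with Lemma 2(d), Lemma 3 and (9), it gives the following bounds in the sense of $\lesssim$.

| Part of $\zeta$ | Size | Error in (C1) | Contribution to (C2) |
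|---|---|---|---|
| $\nabla F$ | $\epsilon^{-1/2}$ | $\sqrt\epsilon$ | $\epsilon$ |
| $\nabla r_{\le\ell}$ | $\sqrt d\rho$ | $\eta$ | $\sqrt\epsilon\,\eta$ |
| $\nabla r'$ | $\rho/\sqrt\epsilon$ | $\rho$ | $\eta$ |
| $\xi$ | $\rho$ | $\sqrt\epsilon\,\rho$ | $\eta$ |

If $\alpha>\ell+1/3$, then $|c|\lesssim\eta\ll1$, so $\nu=0$. If $\ell=0$, the second row and the last column are zero because constants have no gradient. Then $|c|\lesssim\sqrt\epsilon$, and again $\nu=0$.

**Step 3: weights for $\ell\ge1$ and $\alpha<\ell+1/2$.** Now $\delta\ll\epsilon$ and $\gamma\gg1$. The three terms of (4) give $r_{\le\ell}=R-R_1+R_2$, where

$$R=\frac{\hat\tau}m\sum_{k\le\ell}N_kQ_k(t),\qquad R_1=\frac{\hat\tau}m\big(\Xi\psi(e)\big)^\top\psi .$$

Put $F=R+\hat h_{\ell+1}Q_{\ell+1}$. Then

$$\|F\|_*\lesssim\sqrt{d\epsilon},\quad\|R_1\|_*\lesssim\gamma,\quad\|R_2\|_*\ll\gamma,\quad\|r'\|_*\lesssim1,\quad|\xi|\lesssim\sqrt\epsilon .$$

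By (H1), with $k_0=(\ell-1)!\,(\ell+1)h_{\ell+1}/\tau$,

$$F'(t)=\frac{\hat\tau\epsilon\,d^{-(\ell-1)/2}}{(\ell-1)!}\,\pi(Z),\qquad\pi=H_{\ell-1}+\frac{k_0H_\ell+o(1)}\gamma .$$

Here $o(1)$ is a polynomial with vanishing coefficients.

Let $\omega=\omega_1+\omega_2/\gamma$ with $\omega_1=d^{\ell-1/2}Q_{2\ell-1}$. We choose $\omega_2(Z)$ of degree at most $2\ell-2$ so that $\bar B_\omega(F,p)=0$ for all $p\in\mathcal P_\ell$. If $\ell\ge2$, we also require $\mathbb E\omega_2=0$. After averaging $p$ over rotations fixing $e$, the first requirement becomes

$$\mathbb E[\omega_2(1-t^2)\pi H_k]=-\gamma\,\mathbb E[\omega_1(1-t^2)\pi H_k],\qquad k<\ell .$$

Because $\mathbb E[H_{2\ell-1}H_{\ell-1}H_k]=0$, these equations converge to

$$\mathbb E[\omega_2H_{\ell-1}H_k]=-k_0\,\mathbb E[H_{2\ell-1}H_\ell H_k].$$

The polynomials $H_{\ell-1}H_k$ with $k<\ell$ are linearly independent and have degree at most $2\ell-2$. For $\ell\ge2$, they remain independent when the constant $1$ is added. A solution with bounded coefficients therefore exists for large $d$. For $\ell=1$, it is a constant with $\omega_2\to-2h_2/\tau$.

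Set $c_j=C_d\,d^{-1/2}\omega(Z_j)\zeta_j$, with $C_d\,d^{-1/2}\bar B_\omega(F,Q_{\ell+1})=1$. Since $\mathbb E[H_{2\ell-1}H_{\ell-1}H_\ell]=(2\ell-1)!$,

$$1/C_d\to\tau(\ell+1)(2\ell-1)!/(\ell-1)! .$$

We have $|c|\lesssim\sqrt\epsilon$. By (9) and Lemma 2(d), the error in (C1) is $\lesssim d^{-1/2}(\sqrt\epsilon\sqrt{d\epsilon}+\gamma)\epsilon^{-1/2}\lesssim\sqrt\epsilon$.

**Step 4: negligible terms in (C2).** Since $d^{-1/2}\|p\|_*\le1$, Lemma 2(d,e) gives the following contributions.

- The part $F$ contributes $O(\epsilon)$, because its mean is zero.
- The part $\xi$ contributes $O(\sqrt\epsilon)$.
- With weight $\omega_1$, the part $R_2-R_1$ contributes $O(\gamma\sqrt{\epsilon/d})=O(\epsilon^{3/2})$.
- With weight $\omega_2/\gamma$, the part $R_2$ contributes $O(\|R_2\|_*/\gamma)\ll1$.
- The part $r'$ contributes $C_d\,d^{-1/2}\bar B_\omega(r',p)+O(\sqrt\epsilon)$.

Here and below, $\bar B_\omega$ is the deterministic bilinear form evaluated at the given polynomials. To bound the last term, define $\tilde p\in\mathcal H_{\ell+1}$ by $\bar B_\omega(q,p)=md\,\mathbb E[q\tilde p]$ for all $q\in\mathcal H_{\ell+1}$. Then $\|\tilde p\|_2\lesssim m^{-1/2}$, and $\tilde p$ lies in a deterministic space of dimension at most $N$.

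By (H4), an orthonormal basis of that space has squared length $\lesssim N$ at every input. Bernstein's inequality, after truncation, gives $|\tilde p(X)|\lesssim1$ uniformly in $p$. The reproducing property now yields

$$d^{-1/2}|\bar B_\omega(r',p)|=\frac{m\sqrt d\,\hat h_{\ell+1}}{N_{\ell+1}}\,|w^\top\tilde p(X)|\lesssim\sqrt\delta .$$

Only $R_1$ with weight $\omega_2/\gamma$ remains. By Lemma 2(d), we may replace $B_{\omega_2}$ by $\bar B_{\omega_2}$ in this term. With $J=\nabla\psi$ and $L=d^{-1}\mathbb E[\omega_2J^\top J]$, the supremum in (C2) equals

$$\frac{C_d\hat\tau}{\epsilon\sqrt m}\,|L\,\Xi\psi(e)|+o(1).\tag{10}$$

**Step 5: the remaining term.** Suppose first that $\ell\ge2$. The vector $\Xi\psi(e)$ is the centered average of $\psi(x_j)\psi(x_j)^\top\psi(e)$. By (H4), $\mathbb E|L\Xi\psi(e)|^2\le C\|L\|_F^2N/m$. The square of the main term in (10) is therefore $\lesssim\|L\|_F^2/N$.

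The function $\Omega(x^\top x')=\|J(x)J(x')^\top\|_F^2$ is a nonnegative polynomial with mean $\|\mathbb EJ^\top J\|_F^2\le Cd^2N$. By (H4), $\|\Omega\|_2\le Cd^2N$. Let $\omega_{2,k}$ be the degree-$k$ harmonic part of $\omega_2$. Since $\mathbb E\omega_2=0$, the Funk–Hecke formula gives

$$d^2\|L\|_F^2=\mathbb E[\omega_2(x)\omega_2(x')\Omega(x^\top x')]=\sum_{k\ge1}\|\omega_{2,k}\|_2^2\,\mathbb E[\Omega Q_k]\le Cd^{-1/2}\|\Omega\|_2 .$$

Thus $\|L\|_F^2/N\to0$ and $\nu=0$. With Step 2, this covers every noninteger $\alpha>2$.

For $\ell=1$, the matrix $L$ is $\omega_2(d-1)/d$ times the projection onto $\mathcal H_1$. In the basis $\sqrt d\,x$, the corresponding part of $\Xi\psi(e)$ is $\sqrt d\,z$, where

$$z=\frac1m\sum_jY_j,\qquad Y_j=(1+dt_j)x_j-e .$$

The $Y_j$ are centered, with $\mathbb E|Y_j|^2=d$, $\mathbb E|Y_j|^4\le Cd^2$ and $\|\operatorname{Cov}Y_j\|\le C$. The diagonal terms of $|z|^2$ sum to $\epsilon(1+o(1))$, and the other terms have standard deviation $O(\sqrt d/m)$. Hence $|z|^2/\epsilon\to1$, and (10) gives

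$$\nu=\frac1{2\tau}\cdot\tau\cdot\frac{2h_2}\tau=\frac{h_2}\tau .$$

By (8), $V^R\le T_2+\Delta+o(1)$.

**Step 6: the plane inside the window.** Assume from now on that $1<\alpha<4/3$ and that the kernel is not SE. Then $\delta\ll\epsilon^2$ and $s_0,s_1>0$. Regard $X$ as the $m\times d$ input matrix, so that $X^\top X=\epsilon^{-1}(I+o(1))$ in operator norm. By (4),

$$r_1(x)=\hat\tau\epsilon\,\bar e^\top x,\qquad\bar e=e-z+O(\epsilon).$$

A variance calculation gives $|e^\top z|\lesssim m^{-1/2}\ll\epsilon$. Also $|Xz|_\infty\lesssim m^{-1/2}$, because $x_j$ is independent of $z-Y_j/m$ and $|x_j^\top Y_j|\lesssim\sqrt d$.

For $a\in\mathbb R^m$, let $p_a(x)=\sum_ia_ih_{>1}(x^\top x_i)$. Let $A$ be $h_{>1}'(X,X)$ with its diagonal set to zero. Lemma 1 and the identity $h_{>1}'=\hat h_2Q_2'+h_{>2}'$ show that $A$ has entries $\lesssim d^{-1/2}$ and norm $\lesssim1/\epsilon$. Since $\nabla p_a(x_j)=P_j\sum_iA_{ji}a_ix_i$, for every $x\in\mathbb R^d$ we have

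$$\max_j|\nabla p_a(x_j)|\lesssim\sqrt\delta\,|a|,\qquad\big|(x^\top\nabla p_a(x_j))_j\big|\lesssim\epsilon^{-1}|a\circ Xx|+\sqrt\delta\,|a|\,|Xx|,\tag{11}$$

where $\circ$ is the entrywise product. The proof of Lemma 3 also gives $|\nabla p_w(X)|\lesssim1$. By (3),

$$\hat\zeta_j:=\frac{\zeta_j}{\hat\tau\epsilon}=P_j(\bar e+\chi_je)-\frac{\nabla p_w(x_j)}{\hat\tau\epsilon},\qquad\chi_j=\frac{h_{>1}'(t_j)+r^\circ(x_j)/(1-t_j)}{\hat\tau\epsilon}.$$

Lemmas 1 and 3 give

$$|\chi|\lesssim\epsilon^{-3/2},\qquad\epsilon\chi=\big(\hat h_2Q_2'(t_j)/\hat\tau\big)_j+O(\sqrt\epsilon).\tag{12}$$

By (5) and (6), $r^\circ(X)$ is a bounded combination of $r_0(X)$ and $r_1(X)$, up to $O(\sqrt\delta)$. We have $|r_0|\lesssim\sqrt{\epsilon/m}$ and $|r_1(X)|_\infty\lesssim\epsilon^{3/2}$. Hence $|\chi|_\infty\ll1$, and (11) gives $\max_j|\hat\zeta_j-e|\ll1$.

It follows that $\hat\zeta_j$ and $e-x_j$ form a uniformly well-conditioned basis of LITE's plane. In Lemma 4, it suffices to bound the derivatives along these two vectors.

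**Step 7: a shift that LITE barely detects.** Fix $\beta\in\mathbb R$. Choose $b=b_0(e+\varsigma z)$ so that

$$\bar e^\top b=0,\qquad\hat h_2\,e^\top b=-\beta\hat\tau\epsilon\,e^\top\bar e.\tag{13}$$

Since $\bar e^\top e\to1$ and $\bar e^\top z/\epsilon\to-1$, we have $\varsigma\epsilon\to1$ and $b_0/\epsilon\to-\beta\tau/h_2$. With $a=-Xb/\hat\tau$, it follows that

$$|b|\lesssim\sqrt\epsilon,\qquad|e^\top b|\lesssim\epsilon,\qquad|a|\to|\beta|/h_2,\qquad|a|_\infty\lesssim m^{-1/2}.$$

Then (11) gives

$$\big|(x^\top\nabla p_a(x_j))_j\big|\lesssim1/\gamma\quad\text{for }x\in\{e,\bar e\},\qquad\big|(b^\top\nabla p_w(x_j))_j\big|\lesssim d^{-1/2}.\tag{14}$$

Take $U_0$ and $U_1$ from Appendix B, extend $f_1$ and $n_1$ linearly, and set

$$U=U_0+\beta U_1+U_2,$$

$$U_2=\frac{f_1(b)}{\hat h_1}+a^\top f_{>1}(X)+\frac{e^\top b}{\hat s_0}\,n_0+\left(\frac{\tilde h_{>1}(1)}{\hat\tau}-\vartheta_1\right)\frac{n_1(b)}{\hat s_1}.$$

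On the sphere, the associated function is $p=h_{>2}(t)+\beta Q_2(t)+b^\top x+p_a$.

*Derivatives along $e-x_j$.* The part from $U_0+\beta U_1$ is $O(\sqrt\delta)$ by Appendix B. By Lemma 2(b), the radial derivatives from $U_2$ form the vector $(e^\top b)\mathbf 1+O(\sqrt\delta)$. Its derivatives along $e-x_j$ are therefore

$$\big(t_j(e^\top b-b^\top x_j)+e^\top\nabla p_a(x_j)\big)_j+O(\sqrt\delta).$$

By (14), this vector has norm $\lesssim\sqrt\epsilon+1/\gamma\ll1$.

*Derivatives along $\hat\zeta_j$.* The term $h_{>2}$ contributes $O(\sqrt\delta)$. Substituting the formula for $\hat\zeta_j$ and using (11)–(14), we obtain the following identities between vectors indexed by $j$:

$$\begin{aligned}
\hat\zeta_j^\top\nabla Q_2(x_j)&=Q_2'(t_j)\,e^\top\bar e+O(\sqrt\delta/\epsilon),\\
\hat\zeta_j^\top b&=-\beta\,Q_2'(t_j)\,e^\top\bar e+O(\sqrt\epsilon+1/\gamma),\\
\hat\zeta_j^\top\nabla p_a(x_j)&=O(1/\gamma+\sqrt\delta/\epsilon).
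\end{aligned}$$

In the first line, the errors from $\chi$ and $\nabla p_w$ are $d^{-1/2}|\chi|$ and $|Xe|\max_j|\nabla p_w(x_j)|/\epsilon$. In the second, the term $\chi_je^\top b$ gives the main part by (12) and (13). The last term of the third line bounds $|\nabla p_w(X)|\max_j|\nabla p_a(x_j)|/\epsilon$. In all three lines, the corrections from $P_j$ are smaller than the stated errors.

The main terms cancel in $\nabla p$. All errors vanish because $\gamma\gg1$ and $\delta\ll\epsilon^2$.

**Step 8: the lower bound.** The derivative term in Lemma 4 tends to zero by Step 7. By Lemmas 1 and 2(b),

$$p(e)\to T_2+\beta,\qquad\operatorname{Var}U\to T_2+\beta^2\left(\frac1{h_2}+\frac4{s_1}+\frac{T_1}{h_2^2}\right),$$

$$p(X)=Xb+h_{>1}(1)a+O(\sqrt\delta)=-\sigma_y^2a+O(\sqrt\delta).$$

Lemma 4 now gives $V^R\ge T_2+2\beta-\beta^2/\Delta-o(1)$. Taking $\beta=\Delta$ matches the upper bound from Step 5. ∎
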